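\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\title{The Memory Needed for Data-Driven Evaluation and Design with Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how much memory is needed to evaluate a feedback gain for an unknown linear system with $n$ states and $m\le n$ inputs. The data are those of Lee and Kim: one noise-free trajectory of length $N$ from each basis vector, read once and in order. Their data matrices hold $\Theta(n^2)$ numbers for every $N$. We consider all randomized algorithms with real registers and semialgebraic updates, and horizons $N\le n/2$. Deciding stability takes $\Theta(n^2/N)$ registers, and our bounds are within a factor $4+o(1)$ when $N,m=o(n)$. Estimating the quadratic cost to relative error $\varepsilon<1$ takes $\Theta(\min\{n^2,\,n^2/N+n/\varepsilon^2\})$ registers for worst-case weights. In contrast, finding a stabilizing gain takes $\Theta(n^2)$ registers, even with a single input. The savings depend on exact data: under small adversarial measurement errors, deciding stability needs $\Omega(n^2)$ bits.
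\end{abstract}

\section{Introduction}
Data-driven control replaces a model by matrices built from trajectories~\cite{depersis,vanwaarde}. Lee and Kim~\cite{leekim} compress the trajectories, as they arrive, into two matrices whose size does not grow with the amount of data, and they list memory efficiency among the advantages of this approach. Their on-policy scheme uses exploring starts: the system is run for $N$ steps from each basis vector. Linear matrix inequalities (LMIs) in the two matrices then decide stability and return the linear quadratic regulator (LQR) cost of the gain in use.

The horizon $N$ plays no role in their guarantees, and the stored matrices always have $\Theta(n^2)$ entries. We ask how far this storage can be reduced. For evaluation, the optimal memory turns out to be inversely proportional to the horizon. For design, horizons up to $n/2$ save at most a constant factor.

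{\bf Related works}: The relevant literature falls into three groups. The first concerns data-driven control. Covariance parameterizations such as~\cite{zhao} keep quadratically many numbers, as~\cite{leekim} does. The papers~\cite{vanwaarde,werner} study which data, and how many samples, suffice for analysis and stabilization. Low-memory methods for prediction appear in~\cite{shen,ranmilo}.

The second group concerns lower bounds. Quadratic bounds on the number of bits are known for streaming regression and related problems~\cite{clarkson,dagan}, and~\cite{sharan} trades memory against independent samples. The bounds of~\cite{clarkson,dagan} divide the entries or rows of a matrix between two parties. In our setting this corresponds to $N=1$. For $N\ge2$, about half of the trajectories of a generic system already determine all of it, so such a division fails. Lower bounds on the number of real-valued messages go back to Abelson~\cite{abelson}. Grigoriev~\cite{grigoriev} and Blanc et al.~\cite{blanc} treat randomized algebraic protocols, and we borrow their idea that a protocol must branch on the boundary of the set it recognizes. We know of no earlier memory lower bound for evaluation from exploring starts with $N\ge2$.

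The third group supplies the tools for our upper bound. These are the block Wiedemann method~\cite{coppersmith,kaltofen}, Ho--Kalman realization~\cite{hokalman}, and randomized trace estimation~\cite{girard}.

{\bf Contribution}: For $m\le n$ and $N\le n/2$, we obtain the following numbers of registers in the model of Definition~\ref{def:learner}, with exact data and error probability $1/3$.
\begin{center}
\begin{tabular}{llll}
\hline
Task & Stored in~\cite{leekim} & Necessary and sufficient & Theorems\\
\hline
Stability evaluation & $\Theta(n^2)$ & $\Theta(n^2/N)$ & \ref{thm:upper}, \ref{thm:stability}\\
Cost to relative error $\varepsilon<1$, worst-case weights & $\Theta(n^2)$ & $\Theta(\min\{n^2,\,n^2/N+n/\varepsilon^2\})$ & \ref{thm:cost}\\
Stabilization or LQR design & $\Theta(n^2)$ & $\Theta(n^2)$ & \ref{thm:design}\\
\hline
\end{tabular}
\end{center}
The lower bounds are the main contribution. The central example is a feedback loop of two subsystems, separated by delays so that no trajectory of length $N$ depends on both. A tunable oscillator in the second subsystem makes stability sensitive to every parameter of the first. All three lower bounds are worst-case results, and they use systems arbitrarily close to the boundary of stability or of controllability.

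{\bf Notation}: $e_i$: $i$th standard basis vector; $\rho(\cdot)$: spectral radius, with $M$ called Schur if $\rho(M)<1$; $M^\dagger$: Moore--Penrose inverse; $\Tr$: trace; $\|\cdot\|$: Euclidean or spectral norm; $\|\cdot\|_{\rm F}$: Frobenius norm; $\ii$: imaginary unit; Gaussian matrix: one with independent ${\cal N}(0,1)$ entries. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Problem formulations and preliminaries}
Let $x(k+1)=Ax(k)+Bu(k)$ with $x(k)\in\R^n$ and $u(k)\in\R^m$, and put $\bar n:=n+m$. If $u(k)=Fx(k)$ for $k\ge1$, then $v=(x,u)$ satisfies
\[
v(k+1)=A_Fv(k),\qquad A_F:=\begin{bmatrix}A&B\\FA&FB\end{bmatrix},
\]
and $\rho(A_F)=\rho(A+BF)$. Exploring starts with horizon $N$ produce the trajectories
\[
T_i:=(v(1;i),\ldots,v(N;i)),\qquad v(k;i):=A_F^ke_i,\qquad i=1,\ldots,\bar n .
\]
The pseudocode in~\cite{leekim} lists only $n$ starts, but its proof of data validity needs a basis of $\R^{\bar n}$, so we use all $\bar n$. For $\Lambda=\diag(Q,R)$ with $Q\succeq0$ and $R\succ0$, the value computed by the performance LMI of~\cite{leekim} is
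\[
J(F):=\sum_{k\ge0}\|\Lambda^{1/2}A_F^k\|_{\rm F}^2 .
\]

\begin{problem}[Stability evaluation]\label{prob:stab}
Output $1$ if $A_F$ is Schur, and $0$ otherwise.
\end{problem}
\begin{problem}[Performance evaluation]\label{prob:cost}
Whenever $A_F$ is Schur, output $\hat J$ with $|\hat J-J(F)|\le\varepsilon J(F)$.
\end{problem}
\begin{problem}[Stabilization]\label{prob:design}
Output $K\in\R^{m\times n}$ such that $A+BK$ is Schur.
\end{problem}

Counting real numbers is meaningful only if they cannot be merged by interleaving their digits. We therefore require semialgebraic maps, that is, maps whose graphs are finite Boolean combinations of polynomial inequalities.

\begin{definition}[Learner]\label{def:learner}
A learner with $d$ registers consists of a finite-dimensional random vector $\omega$, called the seed, and everywhere defined semialgebraic maps $G_1,\ldots,G_{\bar n},G$. Starting from $w_0=0$, it computes
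\[
w_i=G_i(\omega,w_{i-1},T_i)\in\R^d
\]
and outputs $G(\omega,w_{\bar n})$. The maps may depend on $n,m,N,\Lambda,\varepsilon$. The learner solves a problem with error $\eta$ if, for every stabilizable $(A,B)$ and every $F$, its output is correct with probability at least $1-\eta$.
\end{definition}

Arithmetic, comparisons, eigenvalue computations and LMI feasibility tests are all allowed. The scheme of~\cite{leekim} is a learner with $\bar n(\bar n+1)/2+\bar n^2$ registers. Only the data kept between trajectories is counted. The seed and the workspace of each map, including the final one, are free. Some bound on the horizon is then needed for a lower bound: if $N\ge\bar n$, each trajectory determines its own continuation, and one register suffices for evaluation.

We use the following standard facts~\cite{bcr}.
\begin{itemize}
\item Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic, and hence Borel.
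\item A semialgebraic function $\R\to\R$ has finitely many discontinuities. It has one-sided limits in $[-\infty,\infty]$ everywhere.
\item For a semialgebraic map on an open subset of $\R^D$, almost every point is \emph{regular}, meaning that the map is $C^1$ with constant rank near that point.
\end{itemize}
We also use Fatou's lemma for events: if each event in a sequence has probability at least $\alpha$, then with probability at least $\alpha$ infinitely many occur.

\begin{definition}[Split family]
Let ${\cal D}\subset\R^D$ be nonempty, open and semialgebraic. Consider systems with $F=0$, indexed by $\theta\in{\cal D}$, by $j$ in a finite set, and by $r\in\R$. The family is split if, for some $i_0$, the trajectories $T_1,\ldots,T_{i_0}$ are semialgebraic functions of $\theta$ alone, while the others depend only on $(j,r)$ and are polynomial in $r$.
\end{definition}

On a split family, the memory and the output of any learner have the form
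\begin{equation}\label{eq:split}
w_{i_0}=f(\omega,\theta)\in\R^d,\qquad \text{output}=\Psi_j(\omega,f(\omega,\theta),r),
\end{equation}
with $f$ and $\Psi_j$ semialgebraic. The next lemma says that $d$ registers cannot confine more than $d$ independent quantities to finite lists.

\begin{lemma}[Finite lists]\label{lem:list}
Let $f$ be as in~\eqref{eq:split}. Let $\varphi_1,\ldots,\varphi_L$, with $L\ge D$, be $C^1$ functions on ${\cal D}$, any $D$ of whose gradients are linearly independent at every point. Let ${\cal L}_j(\omega,w)\subset\R$ be finite sets such that $\{(\omega,w,t):t\in{\cal L}_j(\omega,w)\}$ is Borel. If
\begin{equation}\label{eq:list}
\Prob[\varphi_j(\theta)\in{\cal L}_j(\omega,f(\omega,\theta))]\ge\alpha\quad\text{for all $j$ and $\theta$},
\end{equation}
then $d\ge\min\{D,\alpha L\}$.
\end{lemma}
\begin{proof}
Suppose $d<D$. Fix $\omega$ and a set ${\cal J}$ of $d+1$ indices. Around a regular point of $f(\omega,\cdot)$, the constant rank theorem gives $C^1$ coordinates on a box in which $f(\omega,\cdot)$ depends only on the first $d$ coordinates. The gradients indexed by ${\cal J}$ are independent. Hence, after shrinking the box, some $\varphi_j$ with $j\in{\cal J}$ has a nowhere vanishing derivative in one of the later coordinates.

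Along each segment in that coordinate direction, the $j$th list is constant and $\varphi_j$ is strictly monotone. So the $j$th event in~\eqref{eq:list} occurs at finitely many points of the segment, and therefore on a null subset of the box. Countably many boxes cover the regular points, and there are finitely many sets ${\cal J}$. Thus, for almost every $\theta$, at most $d$ of the $L$ events occur. Averaging over $\omega$ and over $\theta$ in a ball gives $\alpha L\le d$.
\end{proof}

\section{Data collection with reduced memory}
Algorithm~\ref{alg} stores the first Markov parameters of $A_F$ as seen through random input and output matrices. The longer the horizon, the fewer columns these matrices need. The algorithm handles one sample at a time and never stores a trajectory.

\begin{algorithm}[h]
\caption{Compressed on-policy data collection with exploring starts}\label{alg}
\begin{algorithmic}[1]
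\State Choose integers $p,\kappa\ge1$ with $\kappa p\ge\bar n$ and $2\kappa-1\le N$.
\State Draw independent Gaussian $V,U_1,U_2\in\R^{\bar n\times p}$.
\State Set $U=U_1$ for Problem~\ref{prob:stab}, and $U=[U_1\ \ \Lambda^{1/2}U_2]$ for Problem~\ref{prob:cost}.
\State Initialize $Y_1=\cdots=Y_{2\kappa-1}=0$.
\For{$i=1,\ldots,\bar n$ and $k=1,\ldots,2\kappa-1$}
\State Observe $v(k;i)$ and update $Y_k\gets Y_k+(U^Tv(k;i))(e_i^TV)$.
\EndFor
\State With $Y_0=U^TV$, form ${\cal H}_0=[Y_{a+b}]_{a,b=0}^{\kappa-1}$ and ${\cal H}_1=[Y_{a+b+1}]_{a,b=0}^{\kappa-1}$.
\State Return ${\cal H}_0$ and $\hat M={\cal H}_0^\dagger{\cal H}_1$.
\end{algorithmic}
\end{algorithm}

The following lemma is a version of a known property of generic block projections~\cite{kaltofen}. We prove it in the form we need, with no assumption on the matrix.

\begin{lemma}[Krylov saturation]\label{lem:krylov}
Let $M\in\R^{\bar n\times\bar n}$ and $\kappa p\ge\bar n$, and write ${\cal K}(V):=[V\ \ MV\ \cdots\ M^{\kappa-1}V]$. For almost every $V\in\R^{\bar n\times p}$ and every $W$ with $\bar n$ rows, the range of ${\cal K}([V\ \ W])$ is $M$-invariant.
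\end{lemma}
\begin{proof}
For almost every $V$, the rank of ${\cal K}(V)$ takes its largest possible value $\varrho$. If $\varrho=\bar n$, we are done. Otherwise $\varrho<\kappa p$, so ${\cal K}(V)c=0$ for some $c\ne0$.

We claim that ${\cal K}(Z)c\in\ran{\cal K}(V)$ for every $Z\in\R^{\bar n\times p}$. If not, take $\varrho$ independent columns of ${\cal K}(V)$. For small $t\ne0$, the corresponding columns of ${\cal K}(V+tZ)$ and the vector ${\cal K}(V+tZ)c=t{\cal K}(Z)c$ are independent. This contradicts the maximality of $\varrho$.

Now ${\cal K}(Z)c=\sum_{j=1}^pa_j(M)Ze_j$ for polynomials $a_j$ of degree less than $\kappa$, not all zero. Taking $Z$ with one nonzero column gives a nonzero polynomial $a$ of degree less than $\kappa$ with $\ran a(M)\subset\ran{\cal K}(V)$. Dividing $z^\kappa$ by $a(z)$ shows that
\[
M^\kappa y\in\ran{\cal K}(V)+{\rm span}\{y,My,\ldots,M^{\kappa-1}y\}
\]
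for every $y$. Apply this to the columns of $[V\ \ W]$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $n,m,N\ge1$, the following hold.
\begin{enumerate}
\item Problem~\ref{prob:stab} can be solved with error $0$ using at most $N\lceil2\bar n/N\rceil^2$ registers.
\item For every $\Lambda$ and $\varepsilon>0$, Problem~\ref{prob:cost} can be solved with error $1/3$ using at most $\min\{\bar n^2,6\bar np\}$ registers, where $p=\lceil\max\{2\bar n/N,\,24/\varepsilon^2\}\rceil$. For $\varepsilon=0$, $\bar n^2$ registers suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $M=A_F$ and ${\cal K}={\cal K}(V)$, and let ${\cal O}$ have block rows $U^TM^a$ for $0\le a<\kappa$. The algorithm computes $Y_k=U^TM^kV$, so ${\cal H}_0={\cal OK}$ and ${\cal H}_1={\cal O}M{\cal K}$.

Apply Lemma~\ref{lem:krylov} to $(M,V)$ and to $(M^T,U_1)$. Almost surely, $\ran{\cal K}$ and $\ker{\cal O}$ are $M$-invariant. Then $M$ induces a map $\bar M$ on $\ran{\cal K}/(\ran{\cal K}\cap\ker{\cal O})$. In a basis of this quotient, ${\cal O}M^k{\cal K}=\bar{\cal O}\bar M^k\bar{\cal K}$ for all $k\ge0$, where $\bar{\cal O}$ has full column rank and $\bar{\cal K}$ has full row rank. Consequently,
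\begin{equation}\label{eq:realization}
\hat M=\bar{\cal K}^\dagger\bar M\bar{\cal K},\qquad {\cal H}_0\hat M^k={\cal O}M^k{\cal K}\quad(k\ge0).
\end{equation}
In particular, $\rho(\hat M)=\rho(\bar M)\le\rho(M)$.

Conversely, each eigenvalue of $M$ is a pole of $(zI-M)^{-1}$, with some leading Laurent coefficient $C\ne0$. Almost surely $U_1^TCV\ne0$. The eigenvalue is then a pole of $U^T(zI-M)^{-1}V$, and hence an eigenvalue of $\bar M$. Therefore $\rho(\hat M)=\rho(A_F)$ almost surely. Taking $\kappa=\lceil N/2\rceil$ and $p=\lceil2\bar n/N\rceil$ proves the first statement.

For the second, $\bar n^2$ registers can hold the samples $v(1;i)$, which are the columns of $A_F$. So assume $\varepsilon>0$ and $p\le\bar n$, and take $\kappa=\lceil\bar n/p\rceil\le\lceil N/2\rceil$. The algorithm stores $2p^2(2\kappa-1)\le6\bar np$ numbers. By~\eqref{eq:realization}, a Lyapunov equation in the Schur matrix $\hat M$ yields
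\[
\hat J:=p^{-2}\sum_{k\ge0}\|U_2^T\Lambda^{1/2}M^kV\|_{\rm F}^2 .
\]
If $X\succeq0$ and $Z$ is Gaussian with $p$ columns, then $\Tr(Z^TXZ)/p$ has mean $\Tr X$ and second moment at most $(1+2/p)(\Tr X)^2$. Apply this first to $U_2$ given $V$, and then to $V$. We get ${\mathbb E}\hat J=J(F)$ and
\[
{\rm Var}\,\hat J\le\big((1+2/p)^2-1\big)J(F)^2\le8J(F)^2/p .
\]
Chebyshev's inequality bounds the error probability by $8/(p\varepsilon^2)\le1/3$.
\end{proof}

The seed has $O(\bar np)$ entries, so counting it would change these bounds only by a constant factor. Stability can again be tested by an LMI, namely $\hat MP\hat M^T\prec P$ with $P\succ0$.

\section{Lower bound for stability evaluation}
We now show that no learner improves on Algorithm~\ref{alg} by more than a constant factor when $m\le n$ and $N\le n/2$.

\begin{theorem}[Stability evaluation]\label{thm:stability}
Let $n\ge4$, $m\ge1$ and $N\le n/2$, and put $h:=n-\max\{N,2\}$. Every learner that solves Problem~\ref{prob:stab} with error $\eta<1/2$ has
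\[
d\ \ge\ h\lfloor h/N\rfloor\ \ge\ \frac{n^2}{8N}.
\]
The same bound holds for Problem~\ref{prob:cost} with $\Lambda=I$, any $\varepsilon<1$ and any error $\eta<1$.
\end{theorem}
\begin{proof}
Put $\nu:=\max\{N,2\}$, $q:=\lfloor h/N\rfloor$ and $D:=hq$. Since $h\ge n/2\ge N$, we have $q\ge h/(2N)$, which gives the second inequality.

\emph{Step 1: the systems.} Let $\Gamma\in\R^{h\times h}$ be the shift, with $\Gamma e_k=e_{k+1}$ for $k<h$ and $\Gamma e_h=0$. For $\theta\in\R^{h\times q}$, define
\[
E_0:=[e_1\ \ e_{N+1}\ \cdots\ e_{(q-1)N+1}],\qquad E:=[e_N\ \ e_{2N}\ \cdots\ e_{qN}],\qquad A_\theta:=\Gamma+\theta E^T .
\]
For $\tau\in(0,\pi)$ and $r\in\R$, define $C\in\R^{\nu\times\nu}$ by $Ce_k=e_{k+1}$ for $k<\nu$ and $Ce_\nu=2r\cos\tau\,e_\nu-r^2e_{\nu-1}$. Then
\[
\beta(z):=\det(zI-C)=z^{\nu-2}(z^2-2rz\cos\tau+r^2),\qquad e_\nu^T(zI-C)^{-1}e_1=1/\beta(z).
\]
For $c\in\R^q$ and $\sigma\in\R$, set $F=0$ and
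\[
A=\begin{bmatrix}A_\theta&\sigma E_0c\,e_\nu^T\\ e_1e_h^T&C\end{bmatrix},\qquad B=[e_{h+1}\ \ 0\ \cdots\ 0].
\]
With $g_\theta(z):=e_h^T(zI-A_\theta)^{-1}E_0$, a Schur complement gives
\begin{equation}\label{eq:char}
\det(zI-A)=\det(zI-A_\theta)\,\big(\beta(z)-\sigma g_\theta(z)c\big).
\end{equation}
We take $\theta$ small enough that $A_\theta$ is Schur. Then $(A,B)$ is stabilizable. Indeed, if a left eigenvector of $A$ vanishes at coordinate $h+1$, it vanishes at all of the last $\nu$ coordinates, so its eigenvalue belongs to $A_\theta$.

\emph{Step 2: no trajectory depends on both subsystems.} Write $x=(\xi,\zeta)\in\R^h\times\R^\nu$. The parameters $c,\tau,\sigma,r$ occur only in the last column of $A$.

If $\zeta(0)=0$, induction shows that $\zeta(k)$ is supported on its first $k$ coordinates for $k\le N$. Hence $\zeta_\nu(k)=0$ for $k<N$, and the last column of $A$ is not used. Thus $T_1,\ldots,T_h$ depend only on $\theta$.

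If $\xi(0)=0$, induction shows that, for $k\le N$, the vector $\xi(k)$ is supported on the coordinates $aN+b$ with $0\le a<q$ and $1\le b\le k$. Hence $E^T\xi(k)=0$ for $k<N$, and $\theta$ is not used. A start in an input coordinate reaches $e_{h+1}$ or $0$ in one step, so it does not use $\theta$ either. Thus $T_{h+1},\ldots,T_{\bar n}$ do not depend on $\theta$.

\emph{Step 3: the stability threshold.} Fix $(c,\tau)$ and put $z=e^{\ii\tau}$. At $(\theta,\sigma,r)=(0,0,1)$, the eigenvalues $z,\bar z$ of $A$ are simple and all others are zero. Near this point, $\rho(A)=|\lambda|$ for an analytic eigenvalue $\lambda$, which equals $rz$ when $\sigma=0$.

By the implicit function theorem there is an analytic $\varphi(\theta,\sigma)$, with $\varphi(\theta,0)=1$, such that locally $\rho(A)<1$ for $r<\varphi$ and $\rho(A)=1$ for $r=\varphi$. At $\sigma=0$ and $r=1$, equation~\eqref{eq:char} gives $\partial_\sigma\lambda=g_\theta(z)c/\beta'(z)$. At the same point $z\beta'(z)=2\ii z^{\nu-1}\sin\tau$ and $\partial_r|\lambda|=1$. Therefore
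\[
\partial_\sigma\varphi(\theta,0)=-{\rm Re}\,(\bar z\,\partial_\sigma\lambda)=-\frac{{\rm Im}\,(z^{1-\nu}g_\theta(z)c)}{2\sin\tau}.
\]
It follows that, as linear functionals on $\R^{h\times q}$,
\begin{equation}\label{eq:gradient}
\partial_\theta\varphi(0,\sigma)=-\frac{\sigma}{2\sin\tau}\big(\gamma_{c,\tau}+O(\sigma)\big),\qquad
\gamma_{c,\tau}(\Delta):={\rm Im}\,\big(z^{1-\nu}\dot g_\Delta(z)c\big),
\end{equation}
where $\dot g_\Delta$ is the derivative of $g_\theta$ at $\theta=0$ in the direction $\Delta$.

\emph{Step 4: the thresholds detect every direction.} We have
\[
\dot g_\Delta(z)=[z^{-h}\ \cdots\ z^{-1}]\;\Delta\;E^T(zI-\Gamma)^{-1}E_0 .
\]
The matrix $E^T(zI-\Gamma)^{-1}E_0$ is lower triangular with diagonal entries $z^{-N}$. So for $\Delta\ne0$ there is a $c$ such that $z^{1-\nu}\dot g_\Delta(z)c$ is a nonzero real polynomial in $z^{-1}$ without constant term. Its imaginary part at $z=e^{\ii\tau}$ is a nonzero sine polynomial. Hence $(c,\tau)\mapsto\gamma_{c,\tau}(\Delta)$ is a nonzero analytic function on $\R^q\times(0,\pi)$, and its zero set is null.

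In other words, $\gamma_{c,\tau}$ avoids any given proper subspace of functionals for almost every $(c,\tau)$. For any $L\ge D$, we can therefore choose $(c_j,\tau_j)$, $j=1,\ldots,L$, one at a time so that any $D$ of the functionals $\gamma_{c_j,\tau_j}$ are independent.

Let $\varphi_j(\theta)$ be the threshold belonging to $(c_j,\tau_j)$. By~\eqref{eq:gradient}, we can fix a small $\sigma>0$, and then a small ball ${\cal D}$ around $0$, on which Step 3 applies to every $j$ and any $D$ of the gradients of the $\varphi_j$ are independent. By Step 2, the family indexed by $(\theta,j,r)$ is split.

\emph{Step 5: the learner must locate the thresholds.} In the notation of~\eqref{eq:split}, let ${\cal L}_j(\omega,w)$ be the finite set of discontinuities of $r\mapsto\Psi_j(\omega,w,r)$. Fix $\theta$ and $j$, and let $r_k$ increase strictly to $\varphi_j(\theta)$.

In Problem~\ref{prob:stab}, the outputs at $r_k$ and at $\varphi_j(\theta)$ are $1$ and $0$ with probability at least $1-2\eta$, for all large $k$. By Fatou's lemma, \eqref{eq:list} holds with $\alpha=1-2\eta$.

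In Problem~\ref{prob:cost}, we have $J(0)\ge\sum_t\rho(A)^{2t}\to\infty$ along $r_k$. With probability at least $1-\eta$, infinitely many of the outputs are at least $(1-\varepsilon)J(0)$. The output at $\varphi_j(\theta)$ is a real number, so \eqref{eq:list} holds with $\alpha=1-\eta$.

In both cases $\alpha>0$ does not depend on $L$. Taking $L\ge D/\alpha$ in Lemma~\ref{lem:list} gives $d\ge D$.
\end{proof}

For $N,m=o(n)$, Theorems~\ref{thm:upper} and~\ref{thm:stability} place the optimal memory for stability evaluation between $(1-o(1))n^2/N$ and $(4+o(1))n^2/N$. This holds for every error $0\le\eta<1/2$.

\section{Lower bound for performance evaluation}
It remains to show that the term $n/\varepsilon^2$ in Theorem~\ref{thm:upper} is necessary. The factor $\varepsilon^{-2}$ is familiar from norm estimation in data streams~\cite{woodruff}, as is the reduction of general algorithms to linear sketches~\cite{lnw}. Those results concern bits. For real registers, we obtain the reduction by magnifying a neighborhood of a regular point.

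\begin{lemma}[Estimating one of many distances]\label{lem:distance}
Let $s\ge4$ and $0\le\varepsilon\le1/(72\sqrt s)$. Let $f(\omega,\theta)\in\R^d$ be semialgebraic, where $\theta=(\theta_1,\ldots,\theta_\ell)\in(\R^{2s})^\ell$. There is a point $\theta^0$ with the following property. If Borel functions $\Phi_j$ satisfy
\begin{equation}\label{eq:distance}
\Prob\Big[\,\big|\Phi_j(\omega,f(\omega,\theta))-\|\theta_j-\theta_j^0\|^2\big|\le\varepsilon\|\theta_j-\theta_j^0\|^2\Big]\ge\frac23
\end{equation}
for all $j$ and $\theta$, then $d\ge s\ell/6$.
\end{lemma}
\begin{proof}
By Fubini's theorem, some $\theta^0$ is regular for $f(\omega,\cdot)$ for almost every $\omega$. Fix such an $\omega$. Let $P$ be the orthogonal projector onto the row space of the Jacobian of $f(\omega,\cdot)$ at $\theta^0$, so that $\Tr P\le d$. The constant rank theorem gives a $C^1$ diffeomorphism $\psi$ on a neighborhood ${\cal U}$ of $\theta^0$, with $\psi(\theta^0)=0$ and Jacobian $I$ there, such that $f(\omega,\theta)$ is a function of $P\psi(\theta)$ on ${\cal U}$.

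Let $Z\sim{\cal N}(0,I)$ be independent of the seed. Call $j$ \emph{good} if the $j$th diagonal block of $P$ satisfies $\Tr P_{jj}\le s/2$. At most $2d/s$ indices are not good.

Given $PZ$, the block $Z_j$ is Gaussian with covariance $I-P_{jj}$. For good $j$, at least $s$ of the $2s$ eigenvalues of this covariance are $1/2$ or more. The square of a scalar Gaussian with variance $a$ and any mean has a characteristic function of modulus at most $(1+4a^2t^2)^{-1/4}$. By Fourier inversion, the conditional density of $\|Z_j\|^2$ is thus at most
\[
\frac1{2\pi}\int_\R(1+t^2)^{-s/4}\,dt\le\frac1{2\pi}\int_\R\frac{dt}{1+st^2/4}=\frac1{\sqrt s}.
\]
Consequently, for every good $j$ and every Borel function $H$,
\begin{equation}\label{eq:anti}
\Prob_Z\big[\,|H(PZ)-\|Z_j\|^2|\le\sqrt s/8\,\big]\le1/4 .
\end{equation}

For $\delta>0$, put $Z^\delta:=\psi(\theta^0+\delta Z)/\delta$ if $\theta^0+\delta Z\in{\cal U}$, and $Z^\delta:=0$ otherwise. As $\delta\to0$, we have $Z^\delta\to Z$ pointwise. By the change of variables formula, the density of the absolutely continuous part of the law of $Z^\delta$ tends pointwise to that of $Z$. By Scheff\'e's lemma, the laws converge in total variation.

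Let ${\cal E}_j^\delta$ be the event in~\eqref{eq:distance} at $\theta=\theta^0+\delta Z$. When this point lies in ${\cal U}$, the rescaled estimate $\delta^{-2}\Phi_j$ equals $H_\delta(PZ^\delta)$ for a Borel function $H_\delta$. Markov's inequality gives $\Prob_Z[\|Z_j\|^2>8s]\le1/4$. Also, $|\|Z_j^\delta\|^2-\|Z_j\|^2|\le\sqrt s/72$ with probability tending to one. So, outside an event of probability $1/4+o(1)$, the event ${\cal E}_j^\delta$ implies
\[
|H_\delta(PZ^\delta)-\|Z_j^\delta\|^2|\le8\varepsilon s+\sqrt s/72\le\sqrt s/8 .
\]
By~\eqref{eq:anti} and convergence in total variation, $\limsup_{\delta\to0}\Prob_Z[{\cal E}_j^\delta]\le1/2$ for good $j$. Hence
\[
\limsup_{\delta\to0}\frac1\ell\sum_{j=1}^\ell\Prob_Z[{\cal E}_j^\delta]\le\frac12+\frac d{s\ell}.
\]
Integrate over $\omega$ along a sequence $\delta\to0$. The reverse Fatou lemma and~\eqref{eq:distance} give $2/3\le1/2+d/(s\ell)$.
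\end{proof}

We next build systems whose cost is dominated by one such distance, with an oscillator selecting which one.

\begin{theorem}[Performance evaluation]\label{thm:cost}
Let $n\ge32$, $1\le m\le n$, $N\le n/2$ and $0\le\varepsilon<1$. The least number of registers with which Problem~\ref{prob:cost} can be solved with error $1/3$, maximized over the weights $Q\succeq0$ and $R\succ0$, is
\[
\Theta\Big(\min\Big\{n^2,\ \frac{n^2}N+\frac n{\varepsilon^2}\Big\}\Big),
\]
where $n/0:=\infty$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:stability} gives the lower bound $\Omega(n^2/N)$, which suffices if $\varepsilon>1/144$. Otherwise set
\[
\ell:=\lfloor n/8\rfloor,\qquad s:=\big\lfloor\min\{n/8,\,(72\varepsilon)^{-2}\}\big\rfloor\ge4 .
\]
We prove $d\ge s\ell/6=\Omega(\min\{n^2,n/\varepsilon^2\})$ for one choice of weights. Together with the previous bound, this implies the theorem.

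Put $h:=n-s-2$, so that $h\ge N+2\ell$. Identify $\R^s$ with the span of the last $s$ state coordinates. Let $Q$ be the orthogonal projector onto this span, and let $R=I$, $B=0$ and $F=0$.

Fix distinct points $z_1,\ldots,z_\ell$ on the open upper unit semicircle. Take $X_1,\ldots,X_h\in\R^s$ with $X_k=0$ unless $N<k\le N+2\ell$, and put
\[
\theta_j:=\sum_kz_j^{-k}X_k\in{\mathbb C}^s\cong\R^{2s}.
\]
A real polynomial of degree less than $2\ell$ that vanishes at $\ell$ distinct nonreal conjugate pairs is zero. Hence $X\mapsto\theta$ is a real linear bijection, and we use $\theta$ as the parameter.

Define $Ae_k=e_{k+1}+X_k$ for $k<h$, $Ae_h=X_h$, and $A=0$ on $\R^s$. These columns determine $T_1,\ldots,T_h$, and hence the memory $w_h=f(\omega,\theta)$. Let $\theta^0$ be the point that Lemma~\ref{lem:distance} provides for this $f$.

Put $o:=e_{h+1}+\ii e_{h+2}$ and $\lambda:=rz_j$. Define the two remaining columns of $A$ by the real and imaginary parts of
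\[
Ao=\lambda o+e_1-\theta_j^0 .
\]
Within $N$ steps, a trajectory from $e_{h+1}$ or $e_{h+2}$ uses the column $Ae_k$, $k\le h$, only if $k<N$. For these $k$ we have $X_k=0$, so the family is split.

For $0<r<1$ the matrix $A$ is Schur, since its eigenvalues are $\lambda,\bar\lambda$ and $0$. For $t>h$,
\[
QA^to=\lambda^{t-1}\Big(\sum_k\lambda^{-k}X_k-\theta_j^0\Big).
\]
The starts $e_{h+1}$ and $e_{h+2}$ together contribute $\sum_t\|QA^to\|^2$ to the cost. The other starts contribute a finite amount independent of $r$. Therefore
\[
\lim_{r\uparrow1}(1-r^2)J(0)=\|\theta_j-\theta_j^0\|^2 .
\]
Let $\Phi_j(\omega,w):=\lim_{r\uparrow1}(1-r^2)\Psi_j(\omega,w,r)$, replacing an infinite limit by $0$. The limit exists because the function is semialgebraic in $r$. Fatou's lemma along a sequence $r\uparrow1$ gives~\eqref{eq:distance}, and Lemma~\ref{lem:distance} gives $d\ge s\ell/6$.
\end{proof}

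In particular, for the exact cost that the LMI of~\cite{leekim} computes, quadratic storage is optimal in order throughout this range of horizons.

\section{Lower bound for stabilization and LQR design}
With one input, a gain has only $n$ entries. One might therefore expect design to benefit from the horizon as stability evaluation does. The next result rules this out.

\begin{theorem}[Stabilization]\label{thm:design}
Let $m\ge1$ and $N\le n-2$. Every learner that solves Problem~\ref{prob:design} with error $\eta$ has
\[
d\ge(1-\eta)\,n(n-N-1).
\]
This holds even if the learner only has to succeed on controllable systems with $F=0$.
\end{theorem}
\begin{proof}
Fix distinct $\lambda_1,\ldots,\lambda_n\in(1,2)$. Let $W\in\R^{n\times n}$ have entries $W_{jk}=\lambda_j^{k-1}$ for $k\le N+1$, and let its other $D=n(n-N-1)$ entries form $\theta$. Let ${\cal D}$ be the set of $\theta$ for which $W$ is invertible. It is nonempty because $W$ can be a Vandermonde matrix. Define
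\[
A=W^{-1}\diag(\lambda_1,\ldots,\lambda_n)W,\qquad b=e_2-re_1,\qquad B=[b\ \ 0\ \cdots\ 0].
\]
Then $Ae_k=e_{k+1}$ for $k\le N$. The first $n$ trajectories depend only on $\theta$. The next has $x(k)=e_{k+1}-re_k$ for $1\le k\le N$, and the others vanish. So the family is split, with output $\Psi(\omega,f(\omega,\theta),r)$. Since $(Wb)_i=\lambda_i-r$, the system is controllable whenever $r\notin\{\lambda_1,\ldots,\lambda_n\}$.

Let $K$ be stabilizing, and write its first row as $c^TW$. The characteristic polynomial $\chi$ of $A+BK$ satisfies
\[
\chi(\lambda_i)=-c_i(\lambda_i-r)\prod_{k\ne i}(\lambda_i-\lambda_k),\qquad(\lambda_i-1)^n\le|\chi(\lambda_i)|\le(\lambda_i+1)^n .
\]
As $r\downarrow\lambda_j$, it follows that $|c_j|\to\infty$ while every other $c_i$ stays bounded. The first column of $W$ consists of ones. Hence any sequence of stabilizing gains along which $r\downarrow\lambda_j$ satisfies
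\[
K_{1k}/K_{11}\to W_{jk}\qquad\text{for every }k .
\]

For $K=\Psi(\omega,w,r)$, the ratio $K_{1k}/K_{11}$ is semialgebraic in $r$ if we set it to $0$ when $K_{11}=0$. Let ${\cal L}_{jk}(\omega,w)$ consist of its limit as $r\downarrow\lambda_j$ if that limit is finite, and let it be empty otherwise. By Fatou's lemma, $W_{jk}\in{\cal L}_{jk}(\omega,f(\omega,\theta))$ with probability at least $1-\eta$. Apply Lemma~\ref{lem:list} to the $L=D$ coordinate functions of $\theta$.
\end{proof}

The optimal LQR gain for $\Lambda=I$ is stabilizing, so the bound also applies to LQR design. Storing $(A,B)$ takes $n(n+m)$ registers and suffices for both tasks. For $\eta=0$ and $N,m=o(n)$, storing the model is thus optimal up to a factor $1+o(1)$. At $N=\lfloor n/2\rfloor$ and $m=1$, deciding stability takes $\Theta(n)$ registers, while stabilizing takes $\Theta(n^2)$.

\section{Measurement errors}
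Like~\cite{leekim}, we have assumed exact data. The savings in Theorem~\ref{thm:upper} rely on this assumption. To show this we count bits and use the index problem. One party holds $D$ bits, the other holds a position, and the second must output the bit at that position after one message from the first. Every randomized protocol with success probability $2/3$ sends $\Omega(D)$ bits~\cite{kremer}.

\begin{proposition}[Inexact data]
Let $n\ge8$, $N\ge1$ and $0<\gamma\le1/(nN)$. Suppose each sample may be changed by an arbitrary vector of norm at most $(nN\gamma)^2$. Every randomized one-pass algorithm that distinguishes $\rho(A_F)=1-\gamma$ from $\rho(A_F)=1+\gamma$ with probability $2/3$, for all stabilizable systems, stores $\Omega(n^2)$ bits.
\end{proposition}
\begin{proof}
Let $h=\lfloor n/2\rfloor$, $Y\in\{0,1\}^{h\times h}$ and $1\le a,b\le h$. Set
\[
X=-I+\begin{bmatrix}0&4e_be_a^T\\Y&0\end{bmatrix},\qquad A=I+\gamma X,\qquad B=[e_{h+a}\ \ 0\ \cdots\ 0],\qquad F=0,
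\]
padding the block matrix with a zero row and column if $n$ is odd. The block matrix is nilpotent if $Y_{ab}=0$, and otherwise its nonzero eigenvalues are $\pm2$. So $\rho(A)=1-\gamma$ in the first case and $\rho(A)=1+\gamma$ in the second. The second block of a left eigenvector for $1+\gamma$ is a nonzero multiple of $e_a$, so $(A,B)$ is stabilizable.

Since $\|X\|\le n$ and $nN\gamma\le1$, we have
\[
\|A^k-I-k\gamma X\|\le e^{nk\gamma}-1-nk\gamma\le(nN\gamma)^2\qquad(k\le N).
\]
The data may therefore be reported with $I+k\gamma X$ in place of each $A^k$. The first $h$ reported trajectories then depend only on $Y$, and the others only on $(a,b)$. The memory after $h$ trajectories is a message that solves the index problem on $h^2$ bits.
\end{proof}

For $\gamma\ll(nN)^{-2}$, these errors are far smaller than the margin $\gamma$, and an algorithm that keeps all the data can read off $Y_{ab}$. The errors only remove the extra information carried by the later samples of each trajectory.

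\section{Conclusion}
For exact data from exploring starts with $N\le n/2$ and $m\le n$, we have determined the optimal number of real registers, up to constant factors, for stability evaluation, performance evaluation and design. The storage of~\cite{leekim} can be reduced by a factor of order $N$ for stability and for cost estimates of constant relative accuracy, and by no more. For exact costs with worst-case weights, and for design, it is optimal in order. We have not determined the leading constant for stability evaluation, which lies between $1$ and $4$, or whether a deterministic learner can attain $O(n^2/N)$.

\end{document}
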